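# Short Proof of the Convergence Rates for a Wasserstein Bootstrap-Permutation Test in a Finite Tree Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives an elementary proof of the proposition underlying the two-sample test of Tanaka-Ishii and Kobayashi. The setting is a finite metric space, with bootstrap samples no larger than the original samples and uniformly random permutations. The proposition gives the convergence orders of the Wasserstein distance before and after permutation, under both the null and alternative hypotheses. We derive all four of its assertions from one adjustment of a transport plan and one variance calculation, without duality, differentiability, or limit theorems. The argument also yields explicit bounds for every sample size.

## 1 Introduction

This article concerns the mathematical basis of a test that Tanaka-Ishii and Kobayashi designed for comparing sets of sentence trees. The test draws $K$ trees from each of two datasets and measures the $p$-Wasserstein distance between the two resamples. It then compares this value with the distances obtained by randomly splitting the $2K$ trees into halves.

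Their Proposition 1 explains why the test works in a finite space. The distance between the random halves is always $O_p(K^{-1/(2p)})$. The distance between the resamples obeys the same bound when the populations agree. Otherwise, it lies within $O_p(K^{-1/2})$ of the positive distance between the populations. The original proof obtains these orders from distributional limit theorems.

We prove the whole proposition directly from the definition of the distance. The proof rests on a property shared by bootstrapping and permuting: seeing a tree in one draw raises the probability of seeing it in another by at most $1/K$. This property controls the frequencies of the trees, and the frequencies control the transport cost.

## 2 Related Work

Earlier work bears on the proof in three ways: 1. limit laws; 2. finite-sample bounds; and 3. adjustment of transport plans.

Sommerfeld and Munk (2018) found the limit laws of empirical Wasserstein distances in finite spaces. They used the multinomial central limit theorem, sensitivity analysis of linear programs, and a delta method for directional Hadamard derivatives. Tanaka-Ishii and Kobayashi combined these laws with a limit theorem for permutation empirical processes (van der Vaart and Wellner, 1996). We know of no other written proof of their full proposition.

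Finite-sample bounds are known for several parts of the problem. For an i.i.d. sample compared with its own finitely supported law, a short classical argument bounds the transport cost by total variation; see Villani (2008, Theorem 6.15) and Lin (2026, Proposition 9.18). For two different laws, Sommerfeld *et al.* (2019, Theorem 2) obtained the order $K^{-1/(2p)}$ by the triangle inequality, which is weaker than required here when $p>1$. Hundrieser *et al.* (2022) obtained the order $K^{-1/2}$ for the transport cost through duality with bounded potentials. As in Chizat *et al.* (2020), such a bound on the cost passes to the distance when the laws are separated, and we use that idea too. For permutation tests, Tran and Schreuder (2025) treated the sliced Wasserstein distance and Maillard and Saumard (2026) the 1-Wasserstein distance, both through concentration inequalities.

Lastly, Altschuler *et al.* (2017, Algorithm 2 and Lemma 7) corrected the marginals of an approximate transport plan by shrinking rows and columns and adding a matrix of rank one. Step 1 of our proof is their construction applied to an optimal plan, as also done by Luo *et al.* (2023). Step 2 adapts the textbook calculation of binomial and hypergeometric variances. Neither tool is new. The contribution is the reduction of the entire proposition to these two calculations, through a single condition that covers both kinds of resampling.

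## 3 Finite Tree Metric Space

Let $T$ be a finite set with a metric $\rho$ and diameter $D$. In the application, $T$ consists of the ordered trees of a fixed size with labels from a finite set, and $\rho$ is the tree edit distance. Finiteness is also assumed in the original proof.

We regard distributions on $T$ as vectors and write $\|\mu-\nu\|=\sum_t|\mu(t)-\nu(t)|$. A *coupling* of $\mu$ and $\nu$ is a nonnegative matrix $\gamma$ with row sums $\mu(t)$ and column sums $\nu(u)$. For $1\le p<\infty$, the Wasserstein distance is defined through the least cost of a coupling:

$$\mathcal W_p^p(\mu,\nu)=\min_\gamma\sum_{t,u\in T}\rho(t,u)^p\,\gamma(t,u).\tag{1}$$

The minimum exists by compactness. A coupling has zero cost exactly when it is diagonal, so $\mathcal W_p(\mu,\nu)=0$ exactly when $\mu=\nu$.

## 4 Convergence Rates for the Statistical Test

### 4.1 Double Resampling

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent i.i.d. samples from distributions $P_1$ and $P_2$ on $T$. The test has two stages.

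1. Draw $\tilde X_1,\dots,\tilde X_K$ uniformly with replacement from the first sample, and independently draw $\tilde Y_1,\dots,\tilde Y_K$ in the same way from the second. Let $Z$ be the combined list of $2K$ trees.
2. For $b=1,\dots,B$, reorder $Z$ by a uniformly random permutation independent of $Z$. Call the first half $V^{[b]}$ and the second half $W^{[b]}$.

With $\hat P$ denoting an empirical distribution, the population, observed, and permuted distances are

$$w=\mathcal W_p(P_1,P_2),\qquad d_0=\mathcal W_p(\hat P_{\tilde X},\hat P_{\tilde Y}),\qquad d_b=\mathcal W_p(\hat P_V^{[b]},\hat P_W^{[b]}).$$

The resulting p-value is

$$\hat p=\frac1{B+1}\sum_{b=0}^B\mathbf 1(d_b\ge d_0).\tag{2}$$

### 4.2 Mathematical Characteristics of the Two Distances

Assertions (i) and (ii) below form Proposition 1 of Tanaka-Ishii and Kobayashi, and the bounds (3) strengthen it. The symbol $O_p$ denotes order in probability.

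**Proposition 1.** *Let $T$ be finite, $1\le p<\infty$, and $n,m\ge K\ge1$. Put $\varepsilon_K=D^p\sqrt{2|T|/K}$. Then, for every $b=1,\dots,B$,*

$$\mathbb E\,|d_0^p-w^p|\le\varepsilon_K,\qquad \mathbb E\,[\,d_b^p\mid Z\,]\le\varepsilon_K.\tag{3}$$

*In particular, for fixed $P_1,P_2$ and each $b\ge1$, the following hold as $K\to\infty$.*

*(i) When $P_1=P_2$, both $d_0$ and $d_b$ are $O_p(K^{-1/(2p)})$.*

*(ii) When $P_1\ne P_2$, we have $d_0=w+O_p(K^{-1/2})$ and $d_b=O_p(K^{-1/(2p)})$.*

*Proof.* **Step 1: Frequencies control the cost.** For any distributions $\mu,\nu,\mu',\nu'$ on $T$, we claim that

$$|\mathcal W_p^p(\mu',\nu')-\mathcal W_p^p(\mu,\nu)|\le\frac{D^p}{2}\bigl(\|\mu'-\mu\|+\|\nu'-\nu\|\bigr).\tag{4}$$

Take an optimal coupling of $\mu$ and $\nu$. Scale each row $t$ whose sum exceeds $\mu'(t)$ down to that sum. This removes mass $\sum_t(\mu(t)-\mu'(t))_+=\frac12\|\mu'-\mu\|$. Next, do the same for the columns and $\nu'$. The column sums have not increased, so this removes at most $\frac12\|\nu'-\nu\|$.

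Let $\delta$ be the total mass removed. The rows now fall short of $\mu'$ by amounts $r(t)\ge0$, and the columns fall short of $\nu'$ by amounts $c(u)\ge0$, where $\sum_t r(t)=\sum_u c(u)=\delta$. Adding $r(t)c(u)/\delta$ to each entry, or nothing if $\delta=0$, gives a coupling of $\mu'$ and $\nu'$. The added mass is $\delta$, so the cost has risen by at most $D^p\delta$. Exchanging the roles of the two pairs completes the proof of (4).

**Step 2: Pairs of draws control the frequencies.** Suppose that $\xi_1,\dots,\xi_K$ each have law $Q$, and that

$$\Pr(\xi_i=\xi_j=t)\le Q(t)^2+Q(t)/K\qquad(i\ne j,\ t\in T).\tag{5}$$

Their empirical distribution $\hat Q$ has mean $Q$. The terms with $i=j$ contribute $Q(t)/K$ to the following sum, so (5) gives

$$\operatorname{Var}\hat Q(t)=\sum_{i,j}\frac{\Pr(\xi_i=\xi_j=t)}{K^2}-Q(t)^2\le\frac{2Q(t)}K.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\,\|\hat Q-Q\|\le\Bigl(|T|\sum_t\operatorname{Var}\hat Q(t)\Bigr)^{1/2}\le\sqrt{2|T|/K}.\tag{6}$$

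**Step 3: Both kinds of resampling satisfy (5).** Each $\tilde X_i$ has law $P_1$. Two bootstrap draws select the same index with probability $1/n\le1/K$, and otherwise they select independent observations. Thus, (5) holds for $\tilde X$ with $Q=P_1$, and likewise for $\tilde Y$ with $Q=P_2$. Taking $(\mu,\nu)=(P_1,P_2)$ in (4) and applying (6) gives the first bound in (3).

Now condition on $Z$, and let $H$ be its empirical distribution. Each of $V^{[b]}$ and $W^{[b]}$ is a sample without replacement from $Z$. Every draw has law $H$, and removing one copy of $t$ cannot increase the proportion of $t$. Hence, the probability in (5) is at most $H(t)^2$. Taking $(\mu,\nu)=(H,H)$ in (4) and applying (6) gives the second bound in (3).

Finally, Markov's inequality and (3) show that $d_b^p$ and $d_0^p-w^p$ are $O_p(K^{-1/2})$. Taking $p$th roots proves (i), where $w=0$, and the second part of (ii). If $P_1\ne P_2$, then $w>0$. The inequality $|x-1|\le|x^p-1|$ for $x\ge0$, applied to $x=d_0/w$, gives

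$$|d_0-w|\le w^{1-p}\,|d_0^p-w^p|=O_p(K^{-1/2}).\qquad\square$$

Note that the randomness of the permutations is necessary in (ii), here as in the original statement, because the identity permutation gives $d_b=d_0$. For the exact test, the second bound in (3) controls the average of $d_b^p$ over all permutations. Assertion (i) also holds for any fixed permutation: when $P_1=P_2$, any two entries of $Z$ satisfy (5) with $Q=P_1$, so (4) and (6) apply without conditioning.

The bounds also control the p-value (2) when $w>0$. If $d_b\ge d_0$, then $w^p\le d_b^p+|d_0^p-w^p|$. By (3) and Markov's inequality, this event has probability at most $2\varepsilon_K/w^p$ for $b\ge1$. Therefore,

$$\mathbb E\,\hat p\le\frac1{B+1}+\frac{2\varepsilon_K}{w^p}.$$

By linearity, the same bound holds for the average of $\hat p$ over repeated bootstrap resamples.

As for the constant, $T$ may be replaced throughout by the union of the supports of $P_1$ and $P_2$. Even so, (3) improves on the trivial bound $D^p$ only when $K>2|T|$. It therefore gives no numerical guarantee for small resamples from a very large set of trees.

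## 5 Comparison with Earlier Arguments

Table 1 lists the tools used by the original proof, including those behind the theorems it cites, together with their replacements.

Table 1: Tools used in the two proofs.

| Task | Original proof | Present proof |
|---|---|---|
| Dependence of the cost on the marginals | Linear programming duality and directional Hadamard differentiability | Shrinking and refilling one matrix |
| Bootstrap fluctuations | A limit theorem at each of two sampling stages | One variance calculation |
| Permutation fluctuations | Limit theorem for permutation empirical processes | The same calculation |
| Passage to the distance | Directional delta method | Markov's inequality and $\lvert x-1\rvert\le\lvert x^p-1\rvert$ |

Another proof could be assembled from the finite-sample literature in Section 2. It would use strong duality and bounded potentials to compare costs, apply an i.i.d. estimate at both sampling stages, and add an estimate for sampling without replacement. Step 1 removes the need for duality, and condition (5) replaces those three estimates by one.

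The direct argument also avoids a difficulty in the original derivation. Under the null hypothesis, that derivation uses

$$d_0=\mathcal W_p(\hat P_X,\hat P_Y)+O_p(K^{-1/2}).\tag{7}$$

This is taken from a theorem about two fixed, distinct distributions, whereas $\hat P_X$ and $\hat P_Y$ approach each other. Appendix A shows that (7) can fail for $p>1$. The proposition itself is unaffected, as our proof does not use (7).

## 6 Conclusion

This article has proved the four convergence assertions of Tanaka-Ishii and Kobayashi for every finite metric space, every $1\le p<\infty$, and all $n,m\ge K$. Beyond the definition of the distance, the proof needs only the Cauchy–Schwarz and Markov inequalities. It also provides finite-sample bounds on the transport costs and, under the alternative, on the expected p-value. It does not identify limiting distributions, which the original article discusses but which are not part of the proposition.

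## Appendix

### A Sharpness of the Orders in a Space of Two Trees

This appendix is not used in the proof of Proposition 1. Let $T=\{t,u\}$ with $\rho(t,u)=1$, so that $\mathcal W_p^p(\mu,\nu)=|\mu(t)-\nu(t)|$. We use the following fact: if an integer variable takes each value with probability at most $C/\sqrt K$, then it lies within $\eta\sqrt K$ of any given number with probability at most $2C\eta+C/\sqrt K$.

First, let $P_1(t)=1/2$. With probability tending to one, $\hat P_X(t)\in[1/4,3/4]$. On this event, conditionally on the data and $\tilde Y$, the count $K\hat P_{\tilde X}(t)$ is binomial, and Stirling's formula bounds its point probabilities by $C/\sqrt K$. This has two consequences.

- If $P_2=P_1$, then $d_0^p=|\hat P_{\tilde X}(t)-\hat P_{\tilde Y}(t)|$, so $d_0$ is not $o_p(K^{-1/(2p)})$.
- If $P_2(t)=0$, then $p\,|d_0-w|\ge|d_0^p-w^p|=|\hat P_{\tilde X}(t)-1/2|$, so $d_0-w$ is not $o_p(K^{-1/2})$.

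Next, let $P_1(t)+P_2(t)=1$, which allows either hypothesis. By (6), the number $k$ of copies of $t$ in $Z$ lies in $[K/2,3K/2]$ with probability tending to one. For such $Z$, Stirling's formula gives

$$\Pr\bigl(K\hat P_V^{[b]}(t)=j\mid Z\bigr)=\binom kj\binom{2K-k}{K-j}\Big/\binom{2K}K\le\frac C{\sqrt K}.$$

Since $d_b^p=|2\hat P_V^{[b]}(t)-k/K|$, the distance $d_b$ is not $o_p(K^{-1/(2p)})$. Thus, none of the four orders can be improved in general.

Lastly, let $P_1(t)=P_2(t)=1/2$, $p>1$, and $n=m\ge K^p$. Chebyshev's inequality gives $\mathcal W_p(\hat P_X,\hat P_Y)=O_p(n^{-1/(2p)})=O_p(K^{-1/2})$. Equation (7) would then imply $d_0=O_p(K^{-1/2})$, contradicting the first consequence above.

## References

Altschuler, J., Weed, J., and Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In *Advances in Neural Information Processing Systems*, **30**. arXiv:1705.09634.

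Chizat, L., Roussillon, P., Léger, F., Vialard, F.-X., and Peyré, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. In *Advances in Neural Information Processing Systems*, **33**.

Hundrieser, S., Staudt, T., and Munk, A. (2022). Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434.

Lin, Z. (2026). *Mathematical Foundations of Statistical Distances and Divergences*. arXiv:2612.09398.

Luo, J., Yang, D., and Wei, K. (2023). Improved complexity analysis of the Sinkhorn and Greenkhorn algorithms for optimal transport. arXiv:2305.14939.

Maillard, G. and Saumard, A. (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.

Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. *Journal of the Royal Statistical Society, Series B*, **80**(1), 219–238.

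Sommerfeld, M., Schrieber, J., Zemel, Y., and Munk, A. (2019). Optimal transport: Fast probabilistic approximation with exact solvers. *Journal of Machine Learning Research*, **20**. arXiv:1802.05570.

Tanaka-Ishii, K. and Kobayashi, K. (n.d.). Simple Wasserstein two-sample statistical test in a tree metric space applied to sentences in comparison with random trees. Manuscript.

Tran, B. T. and Schreuder, N. (2025). Minimax-optimal two-sample test with sliced Wasserstein. arXiv:2510.27498.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes: With Applications to Statistics*. Springer.

Villani, C. (2008). *Optimal Transport: Old and New*. Springer.
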